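# ON THE SOBOLEV SMOOTHNESS OF CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E:\mathbf R^n\to(-\infty,\infty]$ be lower semicontinuous and tend to $\infty$ at infinity. Suppose that, near the points where $E$ has a subgradient, $E$ and the boundary of its domain are described by functions of Besov class $B^s_{p,q}$, with $1<p\le\infty$ and $1+\frac np<s<2+\frac{n-1}p$. We prove that $\operatorname{conv}E$ is locally of class $B^{s-(n-1)/p}_{p,q}$ in the interior of its domain, outside an explicit exceptional set which is empty when $E$ is finite. For $s=2+\frac{n-1}p$ and $q=1$ the conclusion is $W^{2,p}$ regularity. Both results are optimal for $n\ge2$. The same method extends the $C^{1,\alpha}$ theorem of Griewank and Rabier to the case of boundary contact.

## 1. Introduction

The convex envelope $\operatorname{conv}E$ of a function $E:\mathbf R^n\to(-\infty,\infty]$ is its largest convex minorant. Griewank and Rabier [6] proved that local $C^{1,\alpha}$ regularity, $0<\alpha\le1$, passes from a superlinear $E$ to $\operatorname{conv}E$, provided that $E$ has no subgradient at the boundary of its domain. When such boundary contact is allowed, they obtained $C^1$ regularity outside a singular set $S(E)$, and left open whether this result has a Hölder counterpart.

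Their theorem has since been extended in several ways. Following work of Benoist and Hiriart-Urruty [1], Kirchheim and Kristensen [8] weakened the growth condition to $E(y)\to\infty$; a recent geometric proof is in [4]. Boundary contact in *convex* domains was studied by Oberman and Silvestre [10] and by De Philippis and Figalli [5], who found the sharp interior Hölder exponent. Estimates up to the boundary are in [3, 5, 7]. Braga, Figalli and Moreira [2] obtained the optimal continuity of the gradient when $E$ is a supersolution of an elliptic equation with unbounded data.

These results control the oscillation of the gradient in the supremum norm. In an integral norm there is a further difficulty. A defect of $E$ confined to a tiny ball is carried along every flat piece of the envelope issuing from that ball, and so may affect a much larger set. We determine what this costs: *convexification loses $(n-1)/p$ derivatives in $L^p$, the same number as restriction to a line.*

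To be specific, let $E$ be continuous on $\mathbf R^n$ and tend to $\infty$ at infinity, and let $1<p\le\infty$. We show that
$$E\in B^s_{p,q,\rm loc}\ \Longrightarrow\ \operatorname{conv}E\in B^{s-(n-1)/p}_{p,q,\rm loc}\qquad\text{if}\quad 1+\tfrac np<s<2+\tfrac{n-1}p,$$
and that $E\in B^{2+(n-1)/p}_{p,1,\rm loc}$ implies $\operatorname{conv}E\in W^{2,p}_{\rm loc}$. The Hölder theorem with $\alpha<1$ is the case $p=q=\infty$. For finite $p$, that theorem combined with embedding and interpolation gives a strictly smaller exponent, and gives $W^{2,p}$ only when $E$ is already $C^{1,1}$.

For $n\geq2$ these conclusions cannot be improved. Every convex function of one variable in $B^{s-(n-1)/p}_{p,q,\rm loc}$ is locally the envelope of such an $E$, and the endpoint statement fails for every $q>1$. In particular, the envelope of a function lying in $W^{2,p}_{\rm loc}$ for all finite $p$ may have a singular Hessian. For $n\ge3$, no smoothness of order $s<n+1/p$ guarantees more than two derivatives.

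The positive results are proved for general domains. These need not be convex, may have corners, and may carry contact points on their boundary, provided that they are described near the contact points by functions of the same class as $E$. An exceptional set must then be removed. In the setting of [6] it is contained in $S(E)$, and we obtain an affirmative answer to the question mentioned above.

We start from two ideas of [6]: one displaces a contact point of large weight, and at the boundary one combines tangential directions with those in which the envelope is affine. The new step is a packing estimate. The tangential Hessian mass of *all* the points having a contact point in a given cube is bounded by the oscillation of the first derivatives of the data near that cube.

Hypotheses and notation are fixed in §2. The Hölder theorem is proved in §3 and the main theorem in §4, while §5 is devoted to optimality. Standard facts are taken from [11] for convex analysis and from [12] for function spaces.

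## 2. Preliminaries

In §§2–4 we assume that

$$E\text{ is lower semicontinuous and }\operatorname{dom}(E)\neq\emptyset,\tag{2.1}$$
$$E(y)\to\infty\quad\text{as }|y|\to\infty.\tag{2.2}$$

After adding a constant, $E\ge0$. Put
$$u=\operatorname{conv}E,\qquad\Omega=\operatorname{int}(\operatorname{conv}(\operatorname{dom}(E))),\qquad\operatorname{dom}(E)^*=\{y:\partial E(y)\ne\emptyset\}.$$
Let $K\subset\mathbf R^n\times[0,\infty)$ be the closed convex hull of the epigraph of $E$, and let $K_\infty=\{W:K+W\subset K\}$ be its recession cone. For $x\in\Omega$, one has $(x,t)\in K$ if and only if $t\ge u(x)$. We write $X=(x,u(x))$ for $x\in\Omega$ and $Y=(y,E(y))$ for $y\in\operatorname{dom}(E)$.

A *decomposition* of $x\in\Omega$ is a family $(\lambda_i,y_i)_{i\le m}$, with $m\le n+1$, $\lambda_i>0$, $\sum\lambda_i=1$ and $y_i\in\operatorname{dom}(E)$, such that
$$X=\sum_{i=1}^m\lambda_iY_i+W,\qquad W\in K_\infty.\tag{2.3}$$
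The term $W$ accounts for points escaping to infinity, as in [1, 8]. If $E$ is superlinear, that is, if $E(y)/|y|\to\infty$, then $K_\infty=\{0\}\times[0,\infty)$, which forces $W=0$.

**Lemma 2.1.** *Let $x_k\to x\in\Omega$ and $t_k\to u(x)$, and suppose that*
$$(x_k,t_k)=\sum_{i=1}^{n+1}\lambda_i^kY_i^k+W^k,\qquad\lambda_i^k\ge0,\quad\sum_i\lambda_i^k=1,\quad W^k\in K_\infty.$$
*Along a subsequence, $\lambda^k_i\to\lambda_i$ for all $i$, $y_i^k\to y_i$ whenever $\lambda_i>0$, and the pairs $(\lambda_i,y_i)$ with $\lambda_i>0$ form a decomposition of $x$. In particular, every $x\in\Omega$ has a decomposition.*

*Proof.* We may assume that the weights converge. If $\lambda_i>0$, then $E(y_i^k)$ is bounded because $\lambda_i^kE(y_i^k)\le t_k$. By (2.1) and (2.2), we may assume that $Y_i^k\to(y_i,e_i)$ with $e_i\ge E(y_i)$.

The remainder $V^k=\sum_{\lambda_i=0}\lambda_i^kY_i^k+W^k$ then has a limit $V$. With $\varepsilon_k=\sum_{\lambda_i=0}\lambda_i^k\to0$, we have $(1-\varepsilon_k)Z+V^k\in K$ for all $Z\in K$. Thus $V\in K_\infty$, and (2.3) holds with $W=V+(0,\sum_{\lambda_i>0}\lambda_i(e_i-E(y_i)))$.

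For the last assertion, take $x_k=x$, $W^k=0$ and a minimizing sequence in Carathéodory's formula for $u(x)$ [11, Corollary 17.1.5]. $\square$

For $0<\kappa\le1$, call $y\in\operatorname{dom}(E)$ a *$\kappa$-foot* of $x\in\Omega$ if
$$X+\kappa(Z-Y)\in K\qquad\text{for all }Z\in K.\tag{2.4}$$
In (2.3), each $y_i$ with $\lambda_i\ge\kappa$ is a $\kappa$-foot of $x$.

**Lemma 2.2.** *If $y$ is a $\kappa$-foot of $x$, then $y\in\operatorname{dom}(E)^*$ and $u$ is affine on $\Omega\cap\{x+t(x-y):|t|\le\kappa\}$. The points having a $\kappa$-foot in a given compact set form a relatively closed subset of $\Omega$.*

*Proof.* Let $g\in\partial u(x)$. The affine function $H(z,t)=t-u(x)-g\cdot(z-x)$ is nonnegative on $K$ and vanishes at $X$. Both $Y$ and $X+\kappa(X-Y)$ lie in $K$, so $H$ vanishes on the segment joining them. Hence $g\in\partial E(y)$, and the part of this segment above $\Omega$ lies in the graph of $u$.

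Now let $x_k\to x\in\Omega$ have $\kappa$-feet $y_k\to y$. By the above, $E(y_k)=u(x_k)+g_k\cdot(y_k-x_k)$ with $g_k\in\partial u(x_k)$, so $E(y_k)$ is bounded. Along a subsequence it tends to some $e\ge E(y)$. Pass to the limit in (2.4) and add $(0,\kappa(e-E(y)))\in K_\infty$. $\square$

Recall that $f\in B^s_{p,q}(\mathbf R^n)$, for $s>0$ and $1\le p,q\le\infty$, means that $f\in L^p$ and
$$\Big(2^{js}\sup_{|z|\le2^{-j}}\|\Delta_z^kf\|_p\Big)_{j\ge0}\in\ell^q.$$
Here $\Delta^k_z$ is the difference of any fixed integer order $k>s$. One has $B^s_{p,1}\subset W^{s,p}\subset B^s_{p,\infty}$, and $W^{s,p}=B^s_{p,p}$ for noninteger $s$. Also, $B^s_{p,q}\subset C^1$ if $s>1+n/p$.

Let $\mathcal C$ be one of the local classes $C^{1,\alpha}$, or $B^s_{p,q}$ with $s>1+n/p$. A *chart of class $\mathcal C$* at $y\in\operatorname{dom}(E)$ consists of an open set $U\ni y$ and maps $F:U\to\mathbf R$ and $\rho:U\to\mathbf R^d$ of class $\mathcal C$, with $0\le d\le n$, such that

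- $D\rho(y)$ is onto;
- $\operatorname{dom}(E)\cap U$ is a union of level sets of $\rho$;
- $E=F$ on $\operatorname{dom}(E)\cap U$.

For $d=0$ this says that $E$ is finite and of class $\mathcal C$ near $y$. Our smoothness hypothesis is that
$$\text{a chart of class }\mathcal C\text{ is given at each point of }\operatorname{dom}(E)^*.\tag{2.5}$$
Put $T_y=\ker D\rho(y)$, using the chart at $y$. The *exceptional set* $\Sigma$ consists of the points $x\in\Omega$ having a decomposition for which
$$\sum_{i=1}^m\big(T_{y_i}+\mathbf R\,(x-y_i)\big)\ne\mathbf R^n.\tag{2.6}$$

*Remark 2.1.* (a) If all the charts have $d=0$, as in [6, §4], then $\Sigma=\emptyset$.

(b) Consider the setting of [6, Theorem 3.2] with data of class $\mathcal C$. That is, $E$ is superlinear and is the restriction of a function of class $\mathcal C$ near each point of $\operatorname{dom}(E)^*$. If such a point is on the boundary, then $\partial(\operatorname{dom}(E))\cap\operatorname{dom}(E)$ is given near it by a scalar equation $\rho=0$, with $\rho\in\mathcal C$ and $\nabla\rho\neq0$.

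By (2.1), $\operatorname{dom}(E)$ is closed near this point, so each side of the hypersurface is either contained in $\operatorname{dom}(E)$ or disjoint from it. Thus (2.5) holds, with $d=1$ at boundary points and $d=0$ elsewhere. If (2.6) occurs, all the $y_i$ are boundary points with a common tangent hyperplane, and $x$ lies in their convex hull. This is the condition defining $S(E)$ in [6]. Hence $\Sigma\subset S(E)$.

(c) If in (b) the domain is convex, or is the boundary of a convex body, then $x-y\notin T_y$ for $x\in\Omega$ and boundary points $y\in\operatorname{dom}(E)^*$. Hence $\Sigma=\emptyset$.

(d) Charts with $d\ge2$ allow for edges and corners. Some exceptional set is unavoidable: if $E(t)=t^2$ outside $(0,1)$ and $E=\infty$ on $(0,1)$, then $u$ has a kink at $0$. $\square$

Finally, for a linear subspace $T\subset\mathbf R^n$ we set
$$\delta(x,z)=u(x+z)+u(x-z)-2u(x),\qquad\bar\delta_T(x,h)=\max_{z\in T,\ |z|\le h}\delta(x,z),$$
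and omit $T$ when $T=\mathbf R^n$. The function $\delta(x,\cdot)$ is even, convex and nonnegative, and vanishes at $0$. Therefore
$$\delta(x,\theta z)\le\theta\,\delta(x,z)\quad(0\le\theta\le1),\qquad\delta\Big(x,\sum_{i=1}^kz_i\Big)\le\frac1k\sum_{i=1}^k\delta(x,kz_i).\tag{2.7}$$

## 3. Hölder regularity with boundary contact

Assume (2.1), (2.2) and (2.5), and fix $x_0\in\Omega\setminus\Sigma$. Cubes are closed and parallel to the axes. A cube $R$ has center $y_R$ and side $r(R)$, and $R^*$ is the concentric cube of side $10n\,r(R)$. Given a chart with $R^*\subset U$, put
$$T_R=\ker D\rho(y_R),\qquad\omega(R)=\operatorname*{osc}_{R^*}\nabla F+\operatorname*{osc}_{R^*}D\rho.$$

A *patch* is a chart together with a cube $P$ centered at its base point, with the following properties: $P^*\subset U$, the maps $D\rho(y)$ for $y\in P$ have right inverses of norm at most some $\Lambda$, and $\Lambda\omega(P)\le\frac12$. Every sufficiently small cube centered at the base point qualifies.

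The first lemma makes the negation of (2.6) uniform near $x_0$.

**Lemma 3.1.** *There are a closed ball $B$ centered at $x_0$ with $2B\subset\Omega$, a number $\kappa\in(0,1)$ and a finite list of patches with the following property. Every $x\in B$ has $\kappa$-feet $y_1,\dots,y_m$, $m\le n+1$, lying in patches $P_1,\dots,P_m$ of the list, such that for any cubes $R_i\subset P_i$, every $z\in\mathbf R^n$ can be written as*
$$z=\sum_{i=1}^m\big(z_i+t_i(x-y_i)\big),\qquad z_i\in T_{R_i},\quad|z_i|,|t_i|\le|z|/\kappa.\tag{3.1}$$

*Proof.* Let $\mathfrak d=(\lambda_i,y_i^0)_{i\le m}$ be a decomposition of $x_0$, and let $\Pi_i$ be the orthogonal projection onto $T_{y_i^0}$. As $x_0\notin\Sigma$, the linear map
$$(z_i,t_i)_{i\le m}\mapsto\sum_i\big(\Pi_iz_i+t_i(x_0-y_i^0)\big)$$
is onto. All nearby linear maps have uniformly bounded right inverses. Hence there are a positive $\kappa_{\mathfrak d}<\min\lambda_i$, patches $P_i$ centered at $y_i^0$, and a neighborhood $V_{\mathfrak d}$ of $x_0$, such that (3.1) is solvable with $\kappa_{\mathfrak d}$ for all $x\in V_{\mathfrak d}$, $y_i\in P_i$ and $R_i\subset P_i$.

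By adding entries of weight zero, regard decompositions as points of the compact metrizable space $\mathcal M=([0,1]\times(\mathbf R^n\cup\{\infty\}))^{n+1}$. Let $O_{\mathfrak d}$ be the open set of tuples which have, for each $i\le m$, an entry in $(\kappa_{\mathfrak d},1]\times\operatorname{int}P_i$.

The limits in $\mathcal M$ of decompositions of points $x_k\to x_0$ form a compact set, which by Lemma 2.1 is covered by the $O_{\mathfrak d}$. Take a finite subcover. Since $\mathcal M$ is compact, it covers all decompositions of all points close enough to $x_0$. It remains to take the corresponding patches, the least of the corresponding $\kappa_{\mathfrak d}$, and $B$ small. $\square$

From now on $B$, $\kappa$ and the patches are fixed. Constants may depend on them and on $E$, but not on points, subcubes or scales. For a cube $R$ in a patch, let $A(R)$ be the set of $x\in B$ having a $\kappa$-foot in $R$. It is compact by Lemma 2.2.

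**Lemma 3.2.** *There are $c,C>0$ such that, for each cube $R$ in a patch, some vector $\xi_R$ satisfies*
$$|u(x+z)-u(x)-\xi_R\cdot z|\le C\omega(R)|z|$$
*for all $x\in A(R)$ and all $z\in T_R$ with $|z|\le c\,r(R)$.*

*Proof.* Choose $c\le\kappa/2$ so that $2c\,r(P)$ is at most the radius of $B$ for every patch $P$. Let $y\in R$ be a $\kappa$-foot of $x$. Put $\xi_R=\nabla F(y_R)$, $\zeta=z/\kappa$ and $L=D\rho(y_R)$, and let $L^+$ be a right inverse of $L$ of norm at most $\Lambda$. For $|w|\le|\zeta|$ we have $y+\zeta+w\in R^*$, and the map
$$\Phi(w)=-L^+\big[\rho(y+\zeta+w)-\rho(y)-L(\zeta+w)\big]$$
has Lipschitz constant at most $\frac12$ and satisfies $|\Phi(w)|\le2\Lambda\omega(R)|\zeta|\le|\zeta|$. Let $w$ be its fixed point, with $w=0$ if $d=0$.

Since $L\zeta=0$, the point $y'=y+\zeta+w$ satisfies $\rho(y')=\rho(y)$. Hence $y'\in\operatorname{dom}(E)$, and
$$E(y')-E(y)=F(y')-F(y)\le\xi_R\cdot\zeta+C\omega(R)|\zeta|.$$
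Taking $Z=(y',E(y'))$ in (2.4) gives
$$u(x+z+\kappa w)\le u(x)+\xi_R\cdot z+C\omega(R)|z|.$$
As $u$ is Lipschitz on $2B$, the term $\kappa w$ can be dropped at the price of increasing $C$. This is the upper bound. The lower bound follows from the upper bound for $-z$ and from $\delta(x,z)\ge0$. $\square$

Let $\mathcal D_j(P)$ be the set of dyadic subcubes of $P$ of side $2^{-j}r(P)$. Put $h_j=c_12^{-j}$, where $0<c_1\le\kappa$ is so small that, for every patch $P$, $6nc_1\le c\,r(P)$ and $c_1|x-y|$ is at most the radius of $B$ for $x\in B$, $y\in P$. Define
$$\phi_j^P(x)=\max\{\bar\delta_{T_Q}(x,h_j):Q\in\mathcal D_j(P),\ x\in A(Q)\},$$
with $\phi_j^P=0$ outside $A(P)$. Lemma 3.2 gives
$$\bar\delta_{T_Q}(x,h_j)\le Ch_j\,\omega(Q),\qquad x\in A(Q),\quad Q\in\mathcal D_j(P).\tag{3.2}$$

Let $c_2=\kappa/(2n+2)$ and $|z|\le c_2h_j$. Use (3.1) with cubes $R_i\in\mathcal D_j(P_i)$ containing $y_i$, and apply (2.7) to its $2m$ terms. The terms $\delta(x,2mt_i(x-y_i))$ vanish by Lemma 2.2. Consequently,
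$$\bar\delta(x,c_2h_j)\le\max_P\phi_j^P(x),\qquad x\in B,\quad j\ge0.\tag{3.3}$$

**Theorem 3.1.** *Assume (2.1), (2.2) and (2.5) with $\mathcal C=C^{1,\alpha}$, $0<\alpha\le1$. Then $\operatorname{conv}E$ is of class $C^{1,\alpha}$ near every point of $\Omega\setminus\Sigma$. In the setting of Remark 2.1(b), this holds near every point of $\Omega\setminus S(E)$.*

*Proof.* By (3.2) and (3.3), $\bar\delta(x,h)\le Ch^{1+\alpha}$ for $x\in B$ and small $h$. We conclude by the usual argument, as in [6, §4]. Let $x,x'\in B$ with $|x-x'|\le h$, and let $g\in\partial u(x)$, $g'\in\partial u(x')$ and $|e|=1$. Then
$$\begin{aligned}h(g'-g)\cdot e&\le u(x'+he)-u(x')-hg\cdot e\\&\le u(x'+he)-u(x)-g\cdot(x'+he-x)\le\bar\delta(x,2h).\end{aligned}$$
Thus $|g'-g|\le Ch^\alpha$, so the subgradient is unique and $\alpha$-Hölder continuous near $x_0$. $\square$

## 4. Sobolev and Besov regularity

In view of (3.3), we need to estimate $\phi^P_j$ in $L^p$. The bound (3.2) alone does not suffice, since $A(Q)$ may be large. What helps is that the vector $\xi_R$ of Lemma 3.2 is the same for all points of $A(R)$.

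**Lemma 4.1.** *Let $A\subset B$ be compact, let $T$ be a subspace, and let $2nh$ be at most the radius of $B$. Suppose that for some $\xi\in\mathbf R^n$ and $\beta\ge0$,*
$$|u(x+z)-u(x)-\xi\cdot z|\le\beta|z|\qquad(x\in A,\ z\in T,\ |z|\le2nh).$$
*Then $\int_A\bar\delta_T(x,h)\,dx\le C\beta h^2$.*

*Proof.* Put $\eta=nh$. By (2.7), $\bar\delta_T(x,h)\le\sum_e\delta(x,\eta e)$, where $e$ runs over an orthonormal basis of $T$. On a line $a+\mathbf Re$, let $f(t)=u(a+te)-t\,\xi\cdot e$. Truncate the right derivative $f'$ at the levels $\pm3\beta$, and extend the result to a nondecreasing function $\psi:\mathbf R\to[-3\beta,3\beta]$.

If $a+te\in A$, the hypothesis and convexity give $|f'|\le3\beta$ on $[t-\eta,t+\eta]$. Hence
$$\delta(a+te,\eta e)\le\eta\,\big(\psi(t+\eta)-\psi(t-\eta)\big).$$
The right side is nonnegative, and its integral over $\mathbf R$ is at most $12\beta\eta^2$. Now integrate over the lines parallel to $e$ that meet $B$. $\square$

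In particular, since $u$ is Lipschitz on $2B$,
$$\int_B\bar\delta(x,h)\,dx\le Ch^2.\tag{4.1}$$

Fix a patch $P$ and an integer $j\ge0$, and write $\mathcal D_l=\mathcal D_l(P)$, $h=h_j$ and $\phi=\phi_j^P$. Partition $A(P)$ into Borel sets $A'(Q)\subset A(Q)$, $Q\in\mathcal D_j$, such that $\phi=\bar\delta_{T_Q}(\cdot,h)$ on $A'(Q)$. For $R\in\mathcal D_l$ with $l\le j$, set
$$\mu(R)=h^{-2}\sum_{Q\in\mathcal D_j,\ Q\subset R}\ \int_{A'(Q)}\phi\,dx.$$
This quantity is additive under dyadic subdivision. The next lemma is the packing estimate announced in §1.

**Lemma 4.2.** *One has $\mu(R)\le C\omega(R)$, with $C$ independent of $j$ and $R$.*

*Proof.* Let $Q\in\mathcal D_j$, $Q\subset R$, and let $z\in T_Q$ with $|z|\le h$. With $L=D\rho(y_R)$, put
$$z''=L^+Lz=L^+(L-D\rho(y_Q))z,\qquad z'=z-z''.$$
Then $z'\in T_R$ and $|z''|\le\Lambda\omega(R)h\le h/2$. By (2.7),
$$\bar\delta_{T_Q}(x,h)\le\bar\delta_{T_R}(x,3h)+\Lambda\omega(R)\,\bar\delta(x,2h).$$
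The right side does not depend on $Q$, and the sets $A'(Q)$ are disjoint subsets of $A(R)$. It therefore suffices to integrate the right side over $A(R)$. The first term contributes at most $C\omega(R)h^2$ by Lemmas 3.2 and 4.1, and so does the second by (4.1). $\square$

To use this bound at all scales together, we need an inequality of Hardy type. Given numbers $a(R)\ge0$ indexed by the dyadic subcubes of $P$, put
$$M(R)=\sum_{R'\supset R}a(R'),\qquad N_l=2^{-l/p}\,\big\|(a(R))_{R\in\mathcal D_l}\big\|_{\ell^p}.$$
The sum runs over $R$ and its dyadic ancestors in $P$.

**Lemma 4.3.** *Let $1<p<\infty$. If $\mu(R)\le C_02^{-l}M(R)$ for all $R\in\mathcal D_l$, $l\le j$, then*
$$\Big(\sum_{Q\in\mathcal D_j}\mu(Q)M(Q)^{p-1}\Big)^{1/p}\le p\,C_0^{1/p}\sum_{l=0}^jN_l.$$

*Proof.* Let $I_l=\sum_{R\in\mathcal D_l}\mu(R)M(R)^{p-1}$ and $I_{-1}=0$. Cubes with $M(R)=0$ may be omitted. By additivity,
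$$I_{l-1}=\sum_{R\in\mathcal D_l}\mu(R)\big(M(R)-a(R)\big)^{p-1}\le I_l.$$
We have $1-\theta^{p-1}\le p(1-\theta)$ for $0\le\theta\le1$. Together with Hölder's inequality, this gives
$$I_l-I_{l-1}\le p\sum_{\mathcal D_l}\mu\,a\,M^{p-2}\le p\,I_l^{1-1/p}\Big(\sum_{\mathcal D_l}\frac\mu M\,a^p\Big)^{1/p}\le p\,C_0^{1/p}I_l^{1-1/p}N_l.$$
Since $I_{l-1}\le I_l$, it follows that $I_l^{1/p}-I_{l-1}^{1/p}\le p\,C_0^{1/p}N_l$. Sum over $l$. $\square$

The last lemma puts the Besov hypothesis into this form.

**Lemma 4.4.** *Let the chart of $P$ be of class $B^s_{p,q}$ with $s>1+n/p$, and let $\sigma=s-(n-1)/p$. There are numbers $a(R)\ge0$ and a sequence $(\varepsilon_l)\in\ell^q$ such that, for all $l\ge0$,*
$$\omega(R)\le2^{-l}M(R)\quad(R\in\mathcal D_l),\qquad N_l\le2^{l(2-\sigma)}\varepsilon_l.$$

*Proof.* Let $G\in B^{s-1}_{p,q}(\mathbf R^n)$ agree with $(\nabla F,D\rho)$ on $P^*$. Its Littlewood–Paley decomposition $G=\sum_{i\ge0}G_i$ satisfies
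$$\|D^kG_i\|_p\le C_k2^{i(k+1-s)}\gamma_i\quad(k\ge0),\qquad(\gamma_i)\in\ell^q.$$
Put $b_i(S)=\sup_S(|G_i|+2^{-i}|DG_i|)$ and $\tau=s-1-n/p>0$. Sobolev's inequality on each cube $S$ of a grid of mesh $2^{-i}$ shows that the numbers $b_i(S)$ have $\ell^p$ norm at most $C2^{-i\tau}\gamma_i$. In particular, the series converges uniformly.

If $l\le i$, each such $S$ meets a bounded number of the cubes $R^*$, $R\in\mathcal D_l$. Hence
$$\big\|(b_i(R^*))_{R\in\mathcal D_l}\big\|_{\ell^p}\le C2^{-i\tau}\gamma_i,\qquad l\le i.\tag{4.2}$$
For $R\in\mathcal D_l$, estimating the terms with $i<l$ by the mean value theorem, we get
$$2^l\omega(R)\le C_1\sum_{i<l}2^ib_i(R^*)+C_12^l\sum_{i\ge l}b_i(R^*).$$
Define $a(R)=C_12^l\sum_{i\ge l}b_i(R^*)$. The ancestor $R_i\in\mathcal D_i$ of $R$ satisfies $R^*\subset R_i^*$, so that $C_12^ib_i(R^*)\le a(R_i)$. This proves the first inequality. By (4.2),
$$N_l\le C2^{l(1-1/p-\tau)}\sum_{i\ge l}2^{-(i-l)\tau}\gamma_i.$$
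Here $1-1/p-\tau=2-\sigma$, and the sums form a sequence in $\ell^q$ by Young's inequality. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $1<p\le\infty$, $1\le q\le\infty$ and $s>1+n/p$, and put*
$$\sigma=s-\frac{n-1}p.$$
*Assume (2.1), (2.2) and (2.5) with $\mathcal C=B^s_{p,q}$. Then, near every point of $\Omega\setminus\Sigma$:*

(i) *$\operatorname{conv}E$ is of class $B^\sigma_{p,q}$ if $\sigma<2$;*

(ii) *$\operatorname{conv}E$ is of class $W^{2,p}$ if $\sigma=2$ and $q=1$, or if $\sigma>2$.*

*Proof.* Let $p<\infty$. By (3.2) and Lemma 4.4,
$$\int_B\phi^p\,dx\le\sum_{Q\in\mathcal D_j}\big(Ch\,\omega(Q)\big)^{p-1}h^2\mu(Q)\le Ch^{2p}\sum_{Q\in\mathcal D_j}\mu(Q)M(Q)^{p-1}.$$
Lemmas 4.2 and 4.4 supply the hypothesis of Lemma 4.3, so that $\|\phi\|_p\le Ch^2\sum_{l\le j}N_l$. For $p=\infty$ the same bound follows directly from (3.2) and Lemma 4.4. Summing over the patches and using (3.3), we obtain
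$$\big\|\bar\delta(\cdot,c_2h_j)\big\|_{L^p(B)}\le C\,2^{-2j}\sum_{l=0}^j2^{l(2-\sigma)}\varepsilon_l,\qquad(\varepsilon_l)\in\ell^q.\tag{4.3}$$

If $\sigma<2$, the right side multiplied by $2^{j\sigma}$ is in $\ell^q$, by Young's inequality. For a smooth cutoff $\chi$ supported in the interior of $B$, the symmetric second difference of $\chi u$ is $\chi(x)\delta(x,z)+O(|z|^2)$, because $u$ is Lipschitz. Thus $\chi u\in B^\sigma_{p,q}$.

In case (ii), the right side of (4.3) is $O(h_j^2)$. The second difference quotients of $u$ with steps $c_2h_j$ in any direction $e$ are then bounded in $L^p(B)$. They converge to $\partial_e^2u$ in the sense of distributions. As $p>1$, we get $\partial^2_eu\in L^p$, and polarization gives $D^2u\in L^p$. $\square$

*Remark 4.1.* Let $2\le n<p<\infty$. Since $W^{2,p}\subset B^2_{p,p}$, the envelope of a function $E\in W^{2,p}_{\rm loc}(\mathbf R^n)$ satisfying (2.2) is in $W_{\rm loc}^{2-(n-1)/p,p}$. A one-sided hypothesis of the kind considered in [2] is enough: *the same conclusion holds if $E:\mathbf R^n\to\mathbf R$ is continuous, satisfies (2.2), and $\Delta E\le f$ in distributions with $f\in L^p_{\rm loc}$.*

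Indeed, locally $E-F$ is then superharmonic for some $F\in W^{2,p}$. Use this $F$, with $d=0$, to define $\omega$. The equality $E=F$ was needed only in Lemma 3.2, which we recover as follows. Let $r=r(R)$, pick $y_1\in R\cap\operatorname{dom}(E)^*$, and let $H$ be an affine function supporting $E$ at $y_1$. (If there is no such point, $A(R)$ is empty.)

By superharmonicity, the mean of $E-H$ over the ball $B(y_1,4\sqrt n\,r)\subset R^*$ is at most $Cr\omega(R)$. The convex function $u-H$ lies between $0$ and $E-H$. It is therefore at most $Cr\omega(R)$ on $B(y_1,3\sqrt n\,r)$, and has Lipschitz constant at most $C\omega(R)$ on $B(y_1,2\sqrt n\,r)$. Now (2.4) with $Z=(y+\zeta,u(y+\zeta))$ gives Lemma 3.2 with $\xi_R=\nabla H$. $\square$

## 5. Optimality of the exponents

In this section $n\ge2$ and $1<p\le\infty$, and points are written $(t,y)\in\mathbf R\times\mathbf R^{n-1}$. We say that $E$ *realizes* a convex function $v:\mathbf R\to\mathbf R$ if $E$ is finite, continuous and superlinear, and
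$$(\operatorname{conv}E)(t,y)=v(t)\qquad\text{for }0\le t\le1,\ |y|\le1.$$

The examples are obtained by minimizing over $y$. For the role of such marginal functions in convexity, see Kiselman [9]. The construction on nested balls is modeled on the classical counterexamples to Sard's theorem, beginning with Whitney's [13]. The interplay between smoothness and the number of parameters of a marginal function appears in Yomdin [14].

The first lemma is standard.

**Lemma 5.1.** *Let $k>s>0$ with $k$ an integer, let $r_0\le1$ and $0<r_{l+1}\le r_l/2$, and let $(c_l)\in\ell^q$. If $\|f_l\|_p+r_l^k\|D^kf_l\|_p\le c_lr_l^s$, then $\sum f_l\in B^s_{p,q}$.*

*Proof.* For $|z|\le2^{-j}$,
$$2^{js}\|\Delta_z^kf_l\|_p\le Cc_l\min\{(2^jr_l)^s,(2^jr_l)^{s-k}\}.$$
The matrix formed by these minima has bounded row and column sums, so it acts boundedly on $\ell^q$. $\square$

Call a closed set $\Gamma\subset[0,1]$ a *carrier* of $v$ if it contains $0$ and $1$, and $v$ is affine on each component of $[0,1]\setminus\Gamma$.

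**Lemma 5.2.** *Let $\pi:\mathbf R\to\mathbf R$ be smooth and superlinear, and let $g\in C_c(\mathbf R^n)$. Suppose that $\pi(t)+g(t,y)\ge v(t)$ everywhere, and that for each $t$ in a carrier of $v$, equality holds at some $y(t)$. Then $v$ is realized by the sum of a smooth function and $n$ translates of $g$.*

*Proof.* Let $g$ be supported in $\{|y|<b\}$. We may take $|y(t)|\le b$. Choose $a_1,\dots,a_n\in\mathbf R^{n-1}$ at mutual distances greater than $2b$, whose convex hull contains $\{|y|\le b+1\}$. Let $w\ge0$ be smooth, superlinear, and zero for $|y|\le b+\max|a_i|$. Set
$$E(t,y)=\pi(t)+\sum_{i=1}^ng(t,y-a_i)+w(y).$$
The translates have disjoint supports, so $E\ge v$ and hence $\operatorname{conv}E\ge v$. For $t$ in the carrier, $E(t,y(t)+a_i)=v(t)$ for all $i$, so that $(\operatorname{conv}E)(t,y)=v(t)$ for $|y|\le1$. Convexity in $t$ extends this equality to $[0,1]$. $\square$

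**Theorem 5.1.** *Let $1+1/p<\sigma<2$ and $s=\sigma+(n-1)/p$. Every convex $v\in B^\sigma_{p,q,\rm loc}(\mathbf R)$ is realized by some $E\in B^s_{p,q,\rm loc}(\mathbf R^n)$. Consequently, in the conclusion of Theorem 4.1(i) one can neither increase $\sigma$ nor decrease $q$.*

*Proof.* We use the classical extension by mollification. Let $\varphi\ge0$ be an even mollifier supported in $[-1,1]$, and put $v_l=v*2^l\varphi(2^l\cdot)$. Then $v_l\ge v$ by convexity. Choose a smooth superlinear $\pi\ge v$, and smooth cutoffs $\eta(t)$ and $\chi(y)$ with values in $[0,1]$, such that $\eta=1$ on $[0,1]$, $\chi=1$ for $|y|\le\frac12$, and $\chi=0$ for $|y|\ge1$. Put
$$f_l=\eta(t)\chi(2^ly)(v_l-v_{l-1})(t),\qquad g=\eta\chi\,(v_0-\pi)+\sum_{l\ge1}f_l.$$
The series converges uniformly. At each point, $\pi+g$ is a limit of convex combinations of $\pi$ and the $v_l$, so $\pi+g\ge v$. Equality holds on $[0,1]\times\{0\}$.

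The function $\varphi-\frac12\varphi(\cdot/2)$ has vanishing moments of orders $0$ and $1$, so it equals $\Psi''$ for a smooth $\Psi$ supported in $[-2,2]$. Thus $v_l-v_{l-1}=2^{-l}\,v''*\Psi(2^l\cdot)$. Since $v''$ is a nonnegative measure,
$$|(v_l-v_{l-1})^{(k)}(t)|\le C_k2^{lk}\big(v(t+2^{2-l})+v(t-2^{2-l})-2v(t)\big).$$
Integration in $y$ contributes a factor $2^{-l(n-1)/p}$. Hence $\|D^kf_l\|_p\le C_k2^{l(k-s)}c_l$ with $(c_l)\in\ell^q$, and Lemmas 5.1 and 5.2 prove the first assertion.

For the second, choose $c_l\ge0$ with $(c_l)\in\ell^q$ and $(c_l)\notin\ell^{q'}$ for all $0<q'<q$. Let $w$ be smooth and convex, with $w(t)=|t|$ for $|t|\ge1$, and set
$$v(t)=\sum_lc_l\,2^{-l(\sigma-1/p)}\,w\big(2^l(t-\tfrac12)\big).$$
The second difference with step $h$ of the $l$th term has $L^p$ norm at most
$$Cc_l2^{-l\sigma}\min\{(2^lh)^2,(2^lh)^{1+1/p}\}.$$
So $v\in B^\sigma_{p,q,\rm loc}$, as in Lemma 5.1. All terms have nonnegative second differences. Keeping only the $l$th, we see that the second difference of $v$ with step $2^{-l}$ has norm at least $C^{-1}c_l2^{-l\sigma}$ near $\frac12$. This excludes any larger $\sigma$ or smaller $q$. $\square$

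The remaining examples use a rooted tree in which every vertex has $N$ children. The root has generation $0$.

**Lemma 5.3.** *Let $v$ be convex, let $r_0=1$ and $0<r_{l+1}\le r_l/2$, and let $\sum b_l<\infty$. Attach to each vertex $I$ of generation $l$ an open ball $B_I\subset\mathbf R^n$ with center $(t_I,y_I)$ and radius $r_l$, and a strictly convex quadratic polynomial $\pi_I\ge v$. Suppose that*

(a) *the doubled balls $2B_J$ of the children $J$ of $I$ are disjoint subsets of $B_I$;*

(b) *if $J$ has generation $l$ and parent $I$, then $|\pi_J(t)-\pi_I(t)|\le b_l$ for $|t-t_J|\le r_l/2$;*

(c) *for each $t$ in a carrier of $v$, there is a branch along which $t_I\to t$ and $\pi_I(t)\to v(t)$.*

*Then $v$ is realized by a function $E$ which belongs to $B^s_{p,q,\rm loc}$ for all $s>0$, $p$ and $q$ such that*
$$\big(b_lN^{l/p}r_l^{n/p-s}\big)_{l\ge1}\in\ell^q.\tag{5.1}$$

*Proof.* Let $\chi_J$ be a rescaled copy of a fixed cutoff with values in $[0,1]$, equal to $1$ on $B_J$ and supported in $2B_J$. Let $f_l=\sum\chi_J(\pi_J-\pi_I)$, where $J$ runs over generation $l$ and $I$ is its parent. Since all norms on quadratic polynomials are equivalent, (b) gives $|D^kf_l|\le C_kb_lr_l^{-k}$. The support of $f_l$ has measure at most $CN^lr_l^n$. Thus $g=\sum_{l\ge1}f_l$ is continuous, and by Lemma 5.1 it lies in $B^s_{p,q}$ when (5.1) holds.

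Let $\pi$ be the polynomial of the root. By (a), at each point $\pi+f_1+\dots+f_l$ is a convex combination of some $\pi_I$ and $\pi_J$, and it equals $\pi_J$ on $B_J$ when $J$ has generation $l$. Hence $\pi+g\ge v$. Along a branch as in (c), the centers converge to a point $(t,y(t))$ lying in all the balls of the branch, and equality holds there. Apply Lemma 5.2. $\square$

**Theorem 5.2.** *There is a continuous superlinear $E$ which belongs to $B^{2+(n-1)/p}_{p,q,\rm loc}(\mathbf R^n)$ for all $p,q\in(1,\infty]$, and hence to $W^{2,p}_{\rm loc}$ for all $p<\infty$, such that $\operatorname{conv}E\notin W^{2,1}_{\rm loc}$.*

*Proof.* Take
$$N=30,\qquad A_l=1+\tfrac12+\dots+\tfrac1{l+1},\qquad r_l=N^{-l}/A_l.$$
The vertices of generation $l$ are closed intervals $I$ of length $r_l$ and midpoint $t_I$, the root being $[0,1]$. The children of $I$ are $N$ equally spaced subintervals, of which the first and last share an endpoint with $I$. The union $\Gamma_l$ of generation $l$ has measure $1/A_l$, so $\Gamma=\bigcap\Gamma_l$ is a null set.

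Fix a unit vector $e\in\mathbf R^{n-1}$. For the $i$th child $J$ of $I$, put $y_J=y_I+4r_{l+1}(i\bmod4)\,e$, starting from $0$ at the root. The centers of distinct children are at least $4r_{l+1}$ apart, either in $t$ or in $y$. Also $r_l/2+14r_{l+1}\le r_l$. Thus (a) holds.

Let $v_l\in C^{1,1}(\mathbf R)$ vanish for $t\le0$ and satisfy $v_l''=A_l\mathbf 1_{\Gamma_l}$. On each interval $I$ of generation $l$, the densities $v_l''$ and $v_{l+1}''$ have the same mass and barycenter, and their difference has $L^1$ norm at most $2r_l/(l+2)$. Hence $v_{l+1}-v_l$ is supported in $\Gamma_l$, and
$$|v_{l+1}'-v_l'|\le\frac{2r_l}{l+2},\qquad|v_{l+1}-v_l|\le\frac{2r_l^2}{l+2}.$$
So $v_l$ converges to a convex $C^1$ function $v$, with $|v-v_l|\le e_l:=4r_l^2/(l+2)$. The null set $\Gamma$ is a carrier of $v$, while $v'(0)=0$ and $v'(1)=1$. Therefore $v\notin W^{2,1}_{\rm loc}(0,1)$.

Let $\pi_I$ be the quadratic polynomial equal to $v_l+e_l$ on $I$. Since $v_l''\le A_l=\pi_I''$, we have $\pi_I\ge v_l+e_l\ge v$ on $\mathbf R$. The estimates above give (b) with $b_l=Cr_l^2/l$, and (c) holds along the branch of intervals containing $t$. For $s=2+(n-1)/p$, the $l$th term in (5.1) is $Cl^{-1}A_l^{-1/p}\le C/l$. Lemma 5.3 now applies for every $q>1$. $\square$

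**Theorem 5.3.** *Let $n\ge3$ and $0<s<n+1/p$. Every convex $v$ with Lipschitz derivative is realized by some $E\in B^s_{p,1,\rm loc}(\mathbf R^n)$. In particular, there is such an $E$ whose envelope belongs to no space $W^{2+\varepsilon,1}_{\rm loc}$ with $\varepsilon>0$.*

*Proof.* We may assume $0\le v''\le1$. For an integer $L\ge10n$, put $N=L^{n-1}$ and $r_l=(10nL)^{-l}$, so that $N^{-l}\le r_l$. The vertices are the $N$-adic subintervals of $[0,1]$, with midpoints $t_I$. As $J$ runs over the children of a vertex $I$ of generation $l$, let $y_J-y_I$ run over $4r_{l+1}\{0,\dots,L-1\}^{n-1}$. Since $r_l/2+(4\sqrt n\,L+2)r_{l+1}\le r_l$, condition (a) holds. Put
$$\pi_I(t)=v(t_I)+v'(t_I)(t-t_I)+\tfrac12(t-t_I)^2\ge v(t).$$
Then (c) holds with the carrier $[0,1]$.

If $J$ has generation $l$ and parent $I$, then $\pi_J-\pi_I$ is affine, with slope $O(N^{-l})$ and value $O(N^{-2l})$ at $t_J$. So (b) holds with $b_l=CN^{-l}r_l$. The sequence (5.1) decays geometrically provided that
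$$(n-1)\big(1-\tfrac1p\big)\log L>\big(s-1-\tfrac np\big)\log(10nL).$$
This is true for large $L$, because $s<n+1/p$. Lemma 5.3 gives the first assertion.

For the second, take $v''(t)=\frac12+\frac14\sum_{l\ge1}l^{-2}\cos(2^lt)$. If $\eta\ge0$ is a nonzero smooth cutoff supported in $(0,1)$, the Fourier transform of $\eta v''$ at $2^l$ is comparable to $l^{-2}$ for large $l$. Membership of $\eta v''$ in $W^{\varepsilon,1}$ would make it $O(2^{-\varepsilon l})$. $\square$

Together, these results determine the best Sobolev exponent for every $s<n+1/p$.

**Corollary 5.1.** *Let $n\ge2$, $1<p\le\infty$ and $0<s<n+1/p$. The supremum of the numbers $\sigma$ such that $\operatorname{conv}E\in W^{\sigma,p}_{\rm loc}$ for every continuous superlinear $E\in W^{s,p}_{\rm loc}(\mathbf R^n)$ is*
$$\max\Big\{1+\frac1p,\ \min\Big\{s-\frac{n-1}p,\ 2\Big\}\Big\}.$$

*Proof.* The supremum is nondecreasing in $s$. It is at least $1+1/p$, because every finite convex function locally satisfies both (4.1) and $\bar\delta(x,h)\le Ch$. For $1+n/p<s<2+(n-1)/p$, it equals $s-(n-1)/p$, by Theorem 4.1 with $q=\infty$ and Theorem 5.1 with $q=1$.

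By monotonicity, it equals $1+1/p$ for smaller $s$ and is at least $2$ for larger $s$. Such larger values of $s$ occur only when $n\ge3$, and then Theorem 5.3 shows that the supremum is at most $2$. $\square$

We make no claim about the best exponent for $s\ge n+1/p$, nor about the behavior of the envelope as $\Sigma$ or $\partial\Omega$ is approached.

## References

1. J. Benoist and J.-B. Hiriart-Urruty, *What is the subdifferential of the closed convex hull of a function?*, SIAM J. Math. Anal. **27** (1996), 1661–1679.
2. J. E. M. Braga, A. Figalli and D. Moreira, *Optimal regularity for the convex envelope and semiconvex functions related to supersolutions of fully nonlinear elliptic equations*, Comm. Math. Phys. **367** (2019), 1–32.
3. L. A. Caffarelli, L. Tang and X.-J. Wang, *Global $C^{1,\alpha}$ regularity for Monge–Ampère equation and convex envelope*, Arch. Ration. Mech. Anal. **244** (2022), 127–155.
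4. A. Cappello, *An approximate inner ball condition characterizing $C^{1,\alpha}$ convex bodies*, arXiv:2610.36238.
5. G. De Philippis and A. Figalli, *Optimal regularity of the convex envelope*, Trans. Amer. Math. Soc. **367** (2015), 4407–4422.
6. A. Griewank and P. J. Rabier, *On the smoothness of convex envelopes*, Trans. Amer. Math. Soc. **322** (1990), 691–709.
7. Q. Han, J. Liu and Y. Zhou, *Global $C^{1,\alpha}$ regularity for Monge–Ampère equations on planar convex domains*, arXiv:2501.17337.
8. B. Kirchheim and J. Kristensen, *Differentiability of convex envelopes*, C. R. Acad. Sci. Paris Sér. I Math. **333** (2001), 725–728.
9. C. O. Kiselman, *Regularity classes for operations in convexity theory*, Kodai Math. J. **15** (1992), 354–374.
10. A. M. Oberman and L. Silvestre, *The Dirichlet problem for the convex envelope*, Trans. Amer. Math. Soc. **363** (2011), 5871–5886.
11. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N.J., 1970.
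12. H. Triebel, *Theory of function spaces*, Birkhäuser, Basel, 1983.
13. H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.
14. Y. Yomdin, *On functions representable as a supremum of a family of smooth functions*, SIAM J. Math. Anal. **14** (1983), 239–246.
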